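# Le prix de la stabilité pour les ellipsoïdes d'exclusion

Claude

*Autonomous unpublished manuscript*

*(The price of stability for excluding ellipsoids)*

**Résumé**

Un ellipsoïde d'exclusion est censé couvrir plus d'espace qu'une sphère, et ses garanties reposent sur la stabilité uniforme. Nous déterminons dans quelle mesure ces deux objectifs sont compatibles. Pour un algorithme déterministe $\gamma$-stable, entraîné sur $n$ exemples en dimension $d$, le gain logarithmique de volume par axe sur la meilleure boule est négligeable dans le pire cas si $\gamma\ll1/\sqrt{nd}$. Au-delà de ce seuil, et pour $n\gtrsim d^3$, sa valeur optimale est de l'ordre de $\min(n\gamma^2,\gamma\sqrt{n\ln d})$.

**Mots-clef** : Ellipsoïdes d'exclusion, Stabilité uniforme, Bornes minimax.

## 1 Introduction

When positive examples are rare, one can classify by surrounding each of them with a large region that contains few negatives. The algorithm $ME^2$ of Metzler et al. [MBB+17, MBB+18] uses ellipsoids for this purpose, and two arguments support it. An ellipsoid can cover more space than a ball, and the algorithm is uniformly stable, so it generalizes [BE02]. The second argument is a theorem, while the first is illustrated on examples.

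In this paper, we ask whether the two can be guaranteed together: **how much larger than the best ball can a uniformly stable learner make its ellipsoid?** We answer this question for deterministic learners, with no restriction on their objective or running time.

Let $\gamma$ be the stability, $n$ the sample size, $d$ the dimension and $\tau=\gamma\sqrt n$. Fix a small false positive rate, to be met with probability $1-\delta$. Suppose that the negatives lie on a sphere around the positive example, so that the best ball is known exactly. For $n\gtrsim d^3+\ln(1/\delta)$, the best logarithmic gain per axis that can be guaranteed is as follows, up to constant factors and an additive $O(\delta)$.

| Stability | Optimal gain over the ball |
|---|---|
| $\tau\ll d^{-1/2}$ | at most $e^{-c/(d\tau^2)}$ |
| $d^{-1/2}\ll\tau\le\sqrt{\ln d}$ | $\tau^2$ |
| $\tau\gg\sqrt{\ln d}$ | $\tau\sqrt{\ln d}$ |

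At the stability $O(1/n)$ of $ME^2$, no learner can therefore guarantee more than $O(\delta)$ plus an exponentially small gain. We also show that when $\tau\to\infty$, a stable learner can approach the maximum volume for every distribution.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 proves the upper bounds. Section 5 constructs matching learners and states the final theorems. Section 6 concludes.

## 2 Maximum Excluding Ellipsoids and Stability

$ME^2$ reverses the constraints of Support Vector Data Description [TD04]. With the positive example at the origin and negatives $x_1,\dots,x_n$, it solves

$$\min_{M,\ 0\le R\le B}\ \frac1n\sum_{i=1}^n[R-x_i^TMx_i]_++\mu(B-R)^2+\lambda\|M-I\|_F^2. \tag{1}$$

In [MBB+17], it is shown that $M\succeq I$ and that replacing one example moves $(M,R)$ by $O(1/n)$. The bound of [BE02] is then applied. Its deviation term has order at least $\tau$, so it is informative only when $\tau$ is small. The later bounds of [FV19, BKZ20] remain informative when $\tau\to\infty$. Our results show that this additional range is needed to guarantee large ellipsoids.

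Stability is known to have a cost in other problems. In [XCM12], it is shown to conflict with sparsity. The closest work is [CLB26], which derives minimax rates for stable estimation, with a transition at $\gamma\asymp1/n$ for bounded means. Its general bound for worst-case stability compares two distributions, using the fact that the output moves by at most $n\gamma$ between any two samples. Our bounds remain effective when $n\gamma$ is of order $\sqrt n$. To our knowledge, no trade-off between stability and volume was previously known for excluding ellipsoids.

Several of our tools have known origins. A fixed point theorem is used in [CMY23] to find hard distributions for replicable learning. Linearizing a manifold-valued map at its barycenter to prove concentration appears in [Fun07]. The fourth moment argument of Lemma 2 follows [HLNZ08]. Two of our learners are deterministic relatives of propose-test-release [DL09] and of the exponential mechanism [MT07].

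## 3 Problem Formulation

For a positive definite $d\times d$ matrix $A$, let

$$E(A)=\{x:x^TAx<1\},\qquad g(A)=-\frac1{2d}\ln\det A .$$

The ellipsoid $E(A)$ has the volume of a ball of radius $e^{g(A)}$. In Problem 1, $A=M/R$. The Thompson distance $d_T(A,A')$ is the least $t$ such that $e^{-t}A\preceq A'\preceq e^tA$. It is invariant under congruence. Since the logarithm is operator monotone, we have in operator norm

$$\|\ln A-\ln A'\|\le d_T(A,A'). \tag{2}$$

**Definition 1.** *A learner is a measurable map $S=(x_1,\dots,x_n)\mapsto A_S\succ0$. It is $\gamma$-stable if $d_T(A_S,A_{S'})\le\gamma$ whenever $S$ and $S'$ differ in one example. It is symmetric if it ignores the order of the examples.*

This is uniform stability for the loss of Problem 1 divided by $R$, that is, for $\ell(A,x)=[1-x^TAx]_+$.

**Lemma 1.** $\sup_{x\in\mathbb R^d}|\ell(A,x)-\ell(A',x)|=1-e^{-d_T(A,A')}$.

**Proof.** Let $u\ne0$ and suppose that $a=u^TAu\ge a'=u^TA'u$. On the ray $x=\sqrt s\,u$, the difference of losses is largest at $s=1/a$, where it equals $1-a'/a$. Take the supremum over $u$ and over the two orders of $A,A'$. □

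The first term of (1) is 1-Lipschitz in $R$, so the solution has $R\ge B-1/(2\mu)$. With the facts recalled above, $ME^2$ is thus $O(1/n)$-stable in our sense when $2\mu B>1$. This covers all the settings used in [MBB+17].

Unless stated otherwise, the examples are i.i.d. from a distribution $P$ on the unit sphere. The open unit ball then contains no negative and has $g=0$, while any larger ball contains them all.

**Definition 2.** *A learner is $(\varepsilon,\delta)$-excluding if $\Pr[P(E(A_S))>\varepsilon]\le\delta$ for every such $P$. The optimal gain is*

$$\Gamma=\sup\ \inf_P\ \mathbb E\,g(A_S),$$

*where the supremum is over all $\gamma$-stable, $(\varepsilon,\delta)$-excluding learners.*

The unit ball shows that $\Gamma\ge0$. Throughout, we assume $d\ge2$, $0<\varepsilon\le1/64$, $0<\delta\le1/2$ and $0<\gamma\le1$, and we write

$$\tau=\gamma\sqrt n,\qquad\sigma=\gamma\sqrt{\varepsilon n}.$$

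## 4 Limits of Stable Learners

In this section, $C$ denotes an absolute constant. We look for a distribution under which the learner's average ellipsoid essentially lies in the unit ball, and then compare the output with that average.

### 4.1 Hard Distributions

Let $\mathcal D=\{\Sigma\succ0:\operatorname{tr}\Sigma=1\}$, and let $Q_\Sigma$ be the law of $z/\|z\|$ for $z\sim\mathcal N(0,\Sigma)$. Fix a unit vector $x_0$ and put $p=64\varepsilon$. The distribution $P_\Sigma$ draws from $Q_\Sigma$ with probability $p$ and returns $x_0$ otherwise. By Scheffé's lemma, $P_\Sigma^n$ is continuous in $\Sigma$ for the total variation distance. We use the exclusion property only for these distributions.

**Lemma 2.** *If $P_\Sigma(E(A))\le\varepsilon$, then*

$$\operatorname{tr}\big(\Sigma(A-I)\big)\ge\lambda_{\min}(\Sigma)\,\|A-I\|_F/250 .$$

*In particular, $\operatorname{tr}(\Sigma A)\ge1$.*

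**Proof.** Assume $A\ne I$. Let $m=\operatorname{tr}(\Sigma(A-I))$ and $Y=z^T(I-A)z+m$. Then $Y=\sum_il_i(\zeta_i^2-1)$, where the $\zeta_i$ are independent standard Gaussians and the $l_i$ are the eigenvalues of $\Sigma^{1/2}(I-A)\Sigma^{1/2}$. Hence

$$s^2:=\mathbb EY^2=2\sum l_i^2\ge\lambda_{\min}(\Sigma)^2\|A-I\|_F^2,\qquad \mathbb EY^4=48\sum l_i^4+12\Big(\sum l_i^2\Big)^2\le15s^4 .$$

The Hölder and Cauchy–Schwarz inequalities give

$$\frac s{2\sqrt{15}}\le\tfrac12\mathbb E|Y|=\mathbb E[Y]_+\le\frac s{250}+s\Pr[Y>s/250]^{1/2}.$$

Since $1/(2\sqrt{15})-1/250>1/8$, we get $\Pr[Y>s/250]>1/64$. If $m<s/250$, this event implies $z/\|z\|\in E(A)$. Then $P_\Sigma(E(A))>p/64=\varepsilon$, a contradiction. □

**Lemma 3.** *Let $\Phi$ be a bounded continuous map from $\mathcal D$ to the symmetric matrices. If $\operatorname{tr}(\Sigma\Phi(\Sigma))\ge a$ for all $\Sigma$, then $\sup_\Sigma\lambda_{\min}(\Phi(\Sigma))\ge a$.*

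**Proof.** For $0<\eta<1/d$, let $\pi$ be the Euclidean projection onto the compact convex set $\mathcal D_\eta=\{\Sigma\in\mathcal D:\Sigma\succeq\eta I\}$. By Brouwer's theorem, $\Sigma\mapsto\pi(\Sigma-\Phi(\Sigma))$ has a fixed point $\Sigma\in\mathcal D_\eta$. It satisfies $\operatorname{tr}(\Sigma\Phi(\Sigma))\le\operatorname{tr}(\Sigma'\Phi(\Sigma))$ for all $\Sigma'\in\mathcal D_\eta$.

Take $\Sigma'=\eta I+(1-d\eta)uu^T$, where $u$ is a unit eigenvector for the smallest eigenvalue of $\Phi(\Sigma)$. Then

$$a\le\eta\operatorname{tr}\Phi(\Sigma)+(1-d\eta)\lambda_{\min}(\Phi(\Sigma)).$$

Let $\eta\to0$. □

We use two averages of $A_S$ under $P^n_\Sigma$. One is the expectation. The other is the Karcher mean $G_\Sigma$, the barycenter for the Riemannian distance $\|\ln(A^{-1/2}A'A^{-1/2})\|_F$. It satisfies [Kar77]

$$\mathbb E\ln\big(G_\Sigma^{-1/2}A_SG_\Sigma^{-1/2}\big)=0,$$

and it is a 1-Lipschitz function of the law for the associated Wasserstein distance $W_1$ [Stu03]. All outputs of a $\gamma$-stable learner are within Thompson distance $n\gamma$ of each other. Both averages are therefore bounded and continuous in $\Sigma$.

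**Lemma 4.** *For a $\gamma$-stable learner and $S\sim P_\Sigma^n$,*

$$\mathbb E\ln\det A_S\ge\ln\det\mathbb EA_S-576\,d\sigma^2, \tag{3}$$

$$\mathbb E\,d_T(A_S,G_\Sigma)\le\omega:=C\big(\sigma\sqrt{\ln d}+\gamma\ln d\big). \tag{4}$$

**Proof.** Let $A_k=\mathbb E[A_S\mid x_1,\dots,x_k]$. Fix $x_1,\dots,x_{k-1}$, and let $Y(x)$ be the value of $A_{k-1}^{-1/2}A_kA_{k-1}^{-1/2}$ when $x_k=x$. Averaging preserves matrix inequalities, so $d_T(Y(x),Y(x'))\le\gamma$. As $\mathbb EY=I$, we obtain $e^{-\gamma}I\preceq Y\preceq e^\gamma I$ and $\|Y(x)-Y(x_0)\|\le e^\gamma-1$. Therefore

$$\mathbb E\|Y-I\|_F^2\le\mathbb E\|Y-Y(x_0)\|_F^2\le pd(e^\gamma-1)^2 .$$

The inequality $\ln y\ge(y-1)-(y-1)^2/y$ gives

$$\mathbb E\ln\det Y\ge-pd\,e^\gamma(e^\gamma-1)^2\ge-9pd\gamma^2 .$$

Summing over $k$ proves (3).

Next, let $X=\ln(G_\Sigma^{-1/2}A_SG_\Sigma^{-1/2})$, so that $\mathbb EX=0$ and $\|X\|=d_T(A_S,G_\Sigma)$. By (2), one replacement changes $X$ by at most $\gamma$. The increments of its Doob martingale thus have norm at most $\gamma$. Comparing again with $x_k=x_0$, their conditional second moments are at most $p\gamma^2I$. The matrix Freedman inequality [Tro11, Thm 1.2] states that, under these two conditions,

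$$\Pr[\|X\|\ge u]\le2d\exp\Big(-\frac{u^2/2}{np\gamma^2+\gamma u/3}\Big).$$

Integrating proves (4). □

### 4.2 Upper Bounds

**Proposition 1.** *We have $\Gamma\le288\sigma^2+\delta$. Moreover, for every $\gamma$-stable, $(\varepsilon,\delta)$-excluding learner, there is a $P_\Sigma$ under which the longest semi-axis $a_S$ of $E(A_S)$ satisfies $\mathbb E[\ln a_S]_+\le3\omega$.*

**Proof.** By Lemma 2, $\operatorname{tr}(\Sigma\,\mathbb EA_S)\ge1-\delta$ for every $\Sigma$. Lemma 3 gives $\sup_\Sigma\lambda_{\min}(\mathbb EA_S)\ge1-\delta$. By (3),

$$\inf_\Sigma\mathbb Eg(A_S)\le288\sigma^2-\tfrac12\ln(1-\delta)\le288\sigma^2+\delta .$$

For every $\Sigma$, the events $\operatorname{tr}(\Sigma A_S)\ge1$ and $d_T(A_S,G_\Sigma)\le3\omega$ have probabilities at least $1/2$ and $2/3$. They intersect, so $\operatorname{tr}(\Sigma G_\Sigma)\ge e^{-3\omega}$. Lemma 3 provides $\Sigma$ with $G_\Sigma\succeq e^{-4\omega}I$. For this $\Sigma$, we have $\ln a_S\le2\omega+\frac12d_T(A_S,G_\Sigma)$, and (4) concludes. □

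For very stable learners, the Frobenius term of Lemma 2 shows that fluctuating around the ball costs more volume than it gains.

**Proposition 2.** *There is an absolute $c_0>0$ such that, if $\tau\le c_0/\sqrt d$, then*

$$\Gamma\le4\delta+Ce^{-c_0/(d\tau^2)}.$$

**Proof.** Fix a stable excluding learner. Put $b=10^{-3}$ and

$$A=(1+8\delta)A_S,\qquad X=A-I,\qquad\Delta=\operatorname{tr}X-\ln\det A\ge0,\qquad\Delta_b=\min(\Delta,b^2).$$

Since $\Delta\le\|X\|_F^2$ when $\|X\|_F\le1/2$, we always have $\Delta_b\le b\|X\|_F$. Let $W_\Sigma=\Sigma^{-d}/\operatorname{tr}\Sigma^{-d}$. Hölder's inequality gives $\operatorname{tr}(\Sigma W_\Sigma)\le d^{1/d}\lambda_{\min}(\Sigma)\le2\lambda_{\min}(\Sigma)$. Define $\Psi=X-\Delta_bW_\Sigma$.

Suppose that $P_\Sigma(E(A_S))\le\varepsilon$. Lemma 2, applied to $A_S$ and to $A$, gives

$$\operatorname{tr}(\Sigma X)\ge8\delta\qquad\text{and}\qquad\operatorname{tr}(\Sigma X)\ge4b\lambda_{\min}(\Sigma)\|X\|_F .$$

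Averaging these inequalities yields $\operatorname{tr}(\Sigma\Psi)\ge4\delta$. In all cases $\operatorname{tr}(\Sigma\Psi)\ge-2$. Hence $\operatorname{tr}(\Sigma\,\mathbb E\Psi)\ge4\delta(1-\delta)-2\delta\ge0$.

By Lemma 3, for each $\eta>0$ there is $\Sigma$ with $\mathbb E\Psi\succeq-\eta I$. For this $\Sigma$, we have $\mathbb EA\succeq(1-\eta)I$ and $t:=\operatorname{tr}\mathbb EX\ge\mathbb E\Delta_b-d\eta$. Thus

$$-\mathbb E\ln\det A=\mathbb E\Delta-t\le\mathbb E[\Delta-b^2]_++d\eta. \tag{5}$$

As $g(A_S)\le g(A)+4\delta$, we may assume that $\mathbb E\ln\det A<0$. Since $576\sigma^2\le9\tau^2$, inequality (3) then gives

$$(1-\eta)^d(1+t)\le\det\mathbb EA\le e^{9d\tau^2}.$$

For small $\eta$, it follows that $t\le Cd\tau^2$. A second use of (3) gives $\mathbb E\Delta\le Cd\tau^2$.

Let $\rho=\|\ln A\|_F$. Because $(e^l-1-l)/l^2$ increases with $l$,

$$e^{-\rho}-1+\rho\le\Delta\le e^\rho-1-\rho .$$

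By Jensen's inequality, $\mathbb E\rho\le b/2$ if $c_0$ is small enough. By (2), one replacement changes $\rho$ by at most $\gamma\sqrt d$. McDiarmid's inequality gives $\Pr[\rho>b/2+u]\le e^{-2u^2/(d\tau^2)}$, and so, by Cauchy–Schwarz,

$$\mathbb E[\Delta-b^2]_+\le\mathbb E\big[e^\rho1_{\rho>b}\big]\le Ce^{-b^2/(4d\tau^2)}.$$

Insert this in (5) and let $\eta\to0$. □

## 5 Volume Guarantees

In Sections 5.1 and 5.2 and in the appendix, the positive constants $c,C$ may depend on $\varepsilon$, and on nothing else.

Call a learner *admissible* if $E(A_S)$ always contains at most $\varepsilon n/2$ training examples. For a class of VC dimension $V$, the expected uniform deviation between empirical and true probabilities is $O(\sqrt{V/n})$ [Ver18, Ch. 8]. The sets $E(A)$ are half-spaces in the variable $xx^T$. With McDiarmid's inequality, an admissible learner is therefore $(\varepsilon,\delta)$-excluding once

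$$n\ge C\big(d^2+\ln(1/\delta)\big). \tag{6}$$

Section 4 shows that the gain must come from fluctuations of the output. Our learners obtain them from the sampling noise.

### 5.1 Small Fluctuations

**Proposition 3.** *Let $\tau_1$ depend only on $\varepsilon$. There is $K=K(\varepsilon)$ such that, if $K/\sqrt d\le\tau\le\tau_1$ and $n\ge d^3$, some admissible $\gamma$-stable learner has $\mathbb Eg(A_S)\ge c\tau^2$ for every $P$.*

**Proof.** No constant below depends on $K$. Taking $K\ge2\tau_1$ ensures $d\ge4$.

*Construction.* Let $D$ be a power of two with $d/4<D\le d/2$, and index the basis of $\mathbb R^D$ by binary vectors. The $D^2$ orthogonal matrices $U_{j,l}:e_r\mapsto(-1)^{\langle j,r\rangle}e_{r+l}$ are pairwise orthogonal for the Frobenius product. So are the symmetric matrices

$$\begin{pmatrix}0&U_{j,l}\\U_{j,l}^T&0\end{pmatrix},$$

padded with zeros to size $d$. Let $m\in[n/4,n/2]$ be a multiple of $D^2$, and let $H_1,\dots,H_m$ list each of these symmetric matrices $m/D^2$ times.

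Let $\xi_i\in\{-1,0,1\}$ be the result of comparing $x_{2i-1}$ with $x_{2i}$ lexicographically. The $\xi_i$ are i.i.d. and symmetric. Put $q=\Pr[\xi_i\ne0]$. Let $u$ be a most frequent example and $n^*$ its multiplicity. With $\lambda$ a small constant multiple of $\gamma$, define

$$H=\lambda\sum_i\xi_iH_i,\qquad W=I+\tfrac12\sin H,\qquad s=\frac2{\varepsilon n}\sum_{i=1}^n[1-x_i^TWx_i]_+,$$

$$h=\min\Big(1,\frac{8[n^*-(1-\varepsilon/2)n]_+}{\varepsilon n}\Big),\qquad A_S=e^{2s-h}W+(1-e^{-h})uu^T .$$

*Stability.* Duhamel's formula for $e^{iH}$ bounds the first two derivatives of $\sin H$ in a symmetric direction $Z$ by $\|Z\|$ and $\|Z\|^2$. One replacement thus changes $W$, $s$ and $h$ by at most $C(\lambda+1/n)$. It leaves $u$ unchanged if $h>0$ for either sample. Since $W\succeq I/2$ and $A_S\succeq I/(2e)$, the learner is $C(\lambda+1/n)$-stable. As $n\gamma\ge K$, this is at most $\gamma$ for small $\lambda/\gamma$ and large $K$.

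*Admissibility.* By Markov's inequality, all but $\varepsilon n/2$ examples satisfy $1-x_i^TWx_i\le s$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, these examples satisfy $e^{2s}x_i^TWx_i\ge1$. This settles the case $h=0$. If $h>0$, then $u$ is one of them, so $u^TA_Su\ge1$, and fewer than $\varepsilon n/2$ examples differ from $u$.

*Volume.* The rank-one determinant formula and $1+2(e^h-1)\le e^{2h}$ give $\det A_S\le e^{2sd-h(d-2)}\det W$. Hence

$$g(A_S)\ge g(W)-s+h/4. \tag{7}$$

Let $v=\lambda^2mq$. For small $\lambda/\gamma$, both $v$ and $\lambda^2$ are at most $1/4$. Then $\mathbb E\operatorname{tr}H^2=2Dv$ and $\mathbb E\operatorname{tr}H^4\le2D(3v^2+\lambda^2v)\le2Dv$. The matrices $H$ and $-H$ have the same law, and $\sin^2y\ge y^2-y^4/3$. Therefore

$$\mathbb Eg(W)=-\frac1{4d}\mathbb E\operatorname{tr}\ln\big(I-\tfrac14\sin^2H\big)\ge\frac{\mathbb E\operatorname{tr}\sin^2H}{16d}\ge\frac v{48}\ge cq\tau^2 .$$

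For a fixed unit vector $x$, the function $f(H)=x^T(\sin H)x$ has mean zero, and $\|\nabla f\|_F\le1$. The Efron–Stein inequality, Taylor's formula and Bessel's inequality give

$$\mathbb Ef^2\le4\lambda^2\,\mathbb E\sum_i\langle\nabla f(H),H_i\rangle^2+4m\lambda^4\le\frac{8m\lambda^2}D+4m\lambda^4\le\frac{C\tau^2}d .$$

Resampling $x_i$ makes $H$ independent of the original $x_i$, and moves $H$ by at most $2\lambda\le C\tau/\sqrt d$. Consequently $\mathbb Es\le C\tau/\sqrt d\le C\tau^2/K$.

If $q\ge\varepsilon/8$, then $\mathbb Eg(W)\ge c\tau^2$. Otherwise $P$ has an atom of mass at least $1-q>1-\varepsilon/8$. Markov's inequality then gives $\Pr[h=1]\ge2/3$, so $\mathbb Eh/4\ge\tau^2/(6\tau_1^2)$. In both cases, (7) proves the claim for large $K$. □

### 5.2 Large Fluctuations

For large $\tau$, we use thin ellipsoids. We need a short list of possible orientations and a stable way to choose among them. Put $\alpha=\varepsilon/8$.

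**Lemma 5.** *For every $D\ge2$, there are unit vectors $v_1,\dots,v_N\in\mathbb R^D$, with $N$ a power of two and $D\le N\le CD$, such that every unit vector $u$ satisfies $|\langle v_j,u\rangle|<\alpha/(2\sqrt D)$ for at most $\alpha N$ indices $j$.*

**Proof.** A uniform unit vector $v$ satisfies

$$\Pr[|\langle v,u\rangle|<s]\le s\sqrt D. \tag{8}$$

Indeed, this probability is $\frac2\pi\arcsin s$ for $D=2$, and the density of $\langle v,u\rangle$ is at most $\sqrt{D/(2\pi)}$ for $D\ge3$. Slabs have VC dimension $O(D)$. For $N$ a large enough multiple of $D/\alpha^2$, some sample of $N$ vectors therefore has uniform deviation at most $\alpha/2$. □

**Lemma 6.** *Let $0<a\le1/2$, $L>0$, and $e^{-L}\kappa I\preceq A_j\preceq\kappa I$ for $j=1,\dots,N$. Let $n_j$ count the examples in $E(A_j)$, and let $j(S)$ be the first index with $n_j<an$. There is a symmetric $\gamma$-stable learner with $A_{j(S)}\preceq A_S\preceq\kappa I$ whenever $j(S)$ exists. For every distribution on $\mathbb R^d$, it satisfies*

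$$\Pr\big[j(S)\text{ exists and }A_S\ne A_{j(S)}\big]\le\frac{6N(L+1)}{\tau\sqrt a}.$$

**Proof.** Put $t=\min\big(1,\frac\gamma L[\min_j|n_j-an|-1]_+\big)$. Return $\kappa(A_{j(S)}/\kappa)^t$, or $\kappa I$ if $j(S)$ does not exist.

If a replacement leaves $j(S)$ unchanged, it moves $t$ by at most $\gamma/L$ and the output by at most $\gamma$. Otherwise some $n_j$ crosses the threshold. Then $t=0$ for both samples, and both outputs equal $\kappa I$.

If $t<1$, some $n_j$ is within $w=1+L/\gamma$ of $an$. By Stirling's formula, every binomial law with $n$ trials gives an integer $0<k<n$ mass at most $\sqrt{n/(2\pi k(n-k))}$. If $w\le an/2$, this is at most $2/\sqrt{an}$ for each of the at most $3w$ relevant integers. Hence $\Pr[t<1]\le6Nw/\sqrt{an}$. If $w>an/2$, this last bound exceeds one. Finally, $w\le(L+1)/\gamma$. □

**Proposition 4.** *There is $\tau_1=\tau_1(\varepsilon)$ such that, if $\tau\ge\tau_1$ and $n\ge d^3$, some symmetric, admissible, $\gamma$-stable learner satisfies, for every $P$,*

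$$\mathbb Eg(A_S)\ge c\min\big(\tau^2,\tau\sqrt{\ln d}\big).$$

**Proof.** Let $D_0=D_0(\varepsilon)$ be a large integer.

*Bounded dimension.* Suppose that $d<D_0$. Apply Lemma 5 with $D=d$, and then Lemma 6 with

$$a=\frac\varepsilon2,\quad\kappa=\frac{4d}{\alpha^2},\quad L=\frac{\tau\sqrt a}{24N},\quad A_j=\kappa\big(v_jv_j^T+e^{-L}(I-v_jv_j^T)\big).$$

The average of the $n_j$ is at most $\alpha n<an$. So $j(S)$ exists and the learner is admissible. For large $\tau_1$ we have $L\ge1$, and $A_S=A_{j(S)}$ with probability at least $1/2$. Thus $\mathbb Eg(A_S)\ge L/8-\frac12\ln\kappa\ge c\tau$, which suffices.

*Construction for $d\ge D_0$.* Let $D\in[D_0,d]$ be an integer, chosen later. Pad $x\in\mathbb R^d$ with zeros and arrange it as a $D\times\lceil d/D\rceil$ matrix $X$. With the vectors of Lemma 5, define quadratic forms by

$$x^T\Pi_jx=\|X^Tv_j\|^2\quad(j\le N),\qquad x^T\Lambda_rx=\|X^Te_r\|^2\quad(r\le D).$$

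Each lies between $0$ and $I$ and has rank at most $2d/D$. Also, $\sum_r\Lambda_r=I$.

Put $\theta=\alpha^2/(4D^2)$. For a unit vector $x$, let $b_j(x)$ be the indicator of $x^T\Pi_jx<\theta$. The top left singular vector $u$ of $X$ satisfies $x^T\Pi_jx\ge\langle v_j,u\rangle^2/D$, so

$$\sum_jb_j(x)\le\alpha N. \tag{9}$$

Assign $x$ to the first row $r(x)$ of $X$ of maximal norm. Then $x^T\Lambda_{r(x)}x\ge1/D\ge\theta$.

Identify $\{1,\dots,N\}$ with a binary vector space, and let $\chi_j(r)=(-1)^{\langle j,r\rangle}$. Define the scores

$$T_j=\sum_{i=1}^ns_j(x_i),\qquad s_j(x)=b_j(x)+\alpha\chi_j(r(x)),$$

and sort them as $T_{(1)}\le\dots\le T_{(N)}$. Put $k=\lfloor\alpha D/16\rfloor$. Let $m_r$ count the examples assigned to row $r$, and let $U$ count those outside the $k$ most populated rows. With $\lambda=\gamma/5$, return

$$A_S=\frac1\theta\Big(e^{-\lambda[2\alpha n-U]_+}\sum_je^{-\lambda(T_j-T_{(1)})}\Pi_j+\sum_re^{-\lambda[2\alpha n/k-m_r]_+}\Lambda_r\Big). \tag{10}$$

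*Stability.* One replacement changes $U$ and each $m_r$ by at most 1, and each score by at most 2. Every exponent in (10) changes by at most $\gamma$.

*Admissibility.* If $U\ge2\alpha n$, then $A_S\succeq\Pi_j/\theta$ for an index $j$ of minimal score. By (9), $T_j\le2\alpha n$. Hence $\sum_ib_j(x_i)\le3\alpha n$, and all the other examples are excluded.

If $U<2\alpha n$, every example whose row has $m_r\ge2\alpha n/k$ is excluded. The others number at most $U+2\alpha n\le\varepsilon n/2$.

*Volume.* Put $q=\lfloor D/16\rfloor$ and

$$Y=[2\alpha n-U]_++T_{(2q)}-T_{(1)},\qquad\bar Y=\min(Y,\alpha n/k).$$

In (10), set aside the $2q$ terms of smallest score and the at most $D/16$ rows with $m_r\ge\alpha n/k$. Their total rank is at most $3d/8$. Every other term has coefficient at most $e^{-\lambda\bar Y}/\theta$.

So at least half of the eigenvalues of $A_S$ are at most $(N+D)e^{-\lambda\bar Y}/\theta$, and all are at most $(N+D)/\theta$. It follows that

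$$g(A_S)\ge\lambda\bar Y/4-C\ln D .$$

Lemma 7, proved in Appendix A, states that $\mathbb E\bar Y\ge c\sqrt{n\ln D}$ for every $P$. Thus

$$\mathbb Eg(A_S)\ge c_1\tau\sqrt{\ln D}-C_1\ln D .$$

Choose $D=\min\big(d,\lfloor\exp((c_1\tau/2C_1)^2)\rfloor\big)$, which is at least $D_0$ for large $\tau_1$. The right-hand side is then at least $\frac12c_1\tau\sqrt{\ln D}$, which proves the claim. □

### 5.3 Optimal Trade-off

We can now state the main result.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$, and constants $c,K>0$ depending only on $\varepsilon$, with the following properties.*

1. *For all $n$ and $d$, $\ \Gamma\le C_0\min(\sigma^2,\sigma\sqrt{\ln d})+\delta$.*
2. *If $\gamma\le c_0/\sqrt{nd}$, then $\ 0\le\Gamma\le4\delta+C_0\exp\big(-c_0/(nd\gamma^2)\big)$.*
3. *If $\gamma\ge K/\sqrt{nd}$ and $n\ge K(d^3+\ln(1/\delta))$, then*

$$c\min\big(n\gamma^2,\gamma\sqrt{n\ln d}\big)\le\Gamma\le C_0\min\big(n\gamma^2,\gamma\sqrt{n\ln d}\big)+\delta .$$

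**Proof.** If $\sigma^2\le\ln d$, item 1 is the first bound of Proposition 1. Otherwise $\gamma\ln d\le\sigma\sqrt{\ln d}$, and it follows from the second bound and $g(A_S)\le\ln a_S$. Item 2 is Proposition 2. Item 3 follows from item 1, Propositions 3 and 4, and (6). □

We finally compare stable learners with the maximum ellipsoid, for arbitrary distributions on $\mathbb R^d$. Let

$$V_L(P,\varepsilon)=\sup\{g(A):d_T(A,I)\le L,\ P(E(A))\le\varepsilon\}.$$

**Theorem 2.** *Fix $d$, $L>0$, $\eta\in(0,1)$ and $\delta$. There is $\sigma_0$, independent of $n$ and $\varepsilon$, such that if $\sigma\ge\sigma_0$, some symmetric $\gamma$-stable learner has the following property. For every $P$ on $\mathbb R^d$ with $V_L(P,(1-\eta)\varepsilon)>-\infty$, with probability at least $1-\delta$,*

$$P(E(A_S))\le\varepsilon\qquad\text{and}\qquad g(A_S)\ge V_L(P,(1-\eta)\varepsilon)-\eta .$$

*Conversely, if a $\gamma$-stable learner has this property with $\eta=1/2$ and $\delta=1/4$, then $L\le C(\sigma\sqrt{\ln d}+\ln d)$ for an absolute constant $C$.*

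**Proof.** Take a finite $\eta$-net of $\{A:d_T(A,I)\le L\}$ for $d_T$, and multiply its elements by $e^\eta$. Sort the resulting $A_1,\dots,A_N$ by decreasing volume. Every $A$ in the set has a candidate with $A\preceq A_j\preceq e^{2\eta}A$, hence with $E(A_j)\subseteq E(A)$ and $g(A_j)\ge g(A)-\eta$.

Apply Lemma 6 with $a=(1-\eta/2)\varepsilon$, $\kappa=e^{L+1}$ and $2L+1$ in place of $L$. By Chebyshev's inequality and the stochastic monotonicity of binomial laws, with probability at least $1-4N/(\eta^2\varepsilon n)$:

- every candidate of mass at most $(1-\eta)\varepsilon$ has $n_j<an$;
- no candidate of mass above $\varepsilon$ has $n_j<an$.

On this event, $A_{j(S)}$ has both required properties. Since $\varepsilon n\ge\sigma^2$ and $\tau\sqrt a\ge\sigma/\sqrt2$, the total failure probability tends to zero as $\sigma\to\infty$.

For the converse, let $s=1/(400\sqrt d)$. We may assume that $L\ge2\ln(1/s)$. By (8) and averaging, each $\Sigma$ admits a unit vector $v$ whose slab $\{|\langle v,x\rangle|<s\}$ misses $x_0$ and has $Q_\Sigma$-mass at most $1/200$. The matrix $s^{-2}vv^T+e^{-L}(I-vv^T)$ then shows that $V_L(P_\Sigma,\varepsilon/2)\ge L/4-C$.

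The learner is thus excluding for every $P_\Sigma$, and has $\ln a_S\ge L/4-C$ with probability at least $3/4$. Proposition 1 gives $L\le C(\omega+1)$. □

In fixed dimension, a sequence of stable learners can therefore approach the maximum volume, uniformly in $P$ and for every $L$, if and only if $\gamma\sqrt{\varepsilon n}\to\infty$.

## 6 Conclusion

We have determined how much volume a deterministic stable learner can guarantee beyond the best ball. The gain is negligible below $\gamma\asymp1/\sqrt{nd}$, and has order $\min(n\gamma^2,\gamma\sqrt{n\ln d})$ above. No change of regularizer in $ME^2$ can avoid this while keeping stability $O(1/n)$.

These are worst-case statements, and they are compatible with gains on particular datasets. They also rely on determinism, which is the setting of [BE02, MBB+17]. By (8), a sufficiently thin ellipsoid with a random orientation is excluding and can have any volume.

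Two questions remain open. Our lower bound on $\Gamma$ has constants that depend on $\varepsilon$, and we do not know whether item 1 of Theorem 1 is sharp uniformly in $\varepsilon$. The learner of Proposition 3 uses the order of the sample, and we do not know whether a symmetric learner can match it for small $\tau$.

## Références

[BE02] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

[BKZ20] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

[Cha05] S. Chatterjee. A simple invariance theorem. arXiv preprint, 2005.

[CLB26] A. Chakraborty, Y. Luo, and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

[CMY23] Z. Chase, S. Moran, and A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.

[DL09] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

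[Fun07] K. Funano. Observable concentration of mm-spaces into nonpositively curved manifolds. arXiv preprint, 2007.

[FV19] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

[HLNZ08] S. He, Z.-Q. Luo, J. Nie, and S. Zhang. Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. *SIAM J. Optim.*, 19(2):503–523, 2008.

[Kar77] H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30:509–541, 1977.

[MBB+17] G. Metzler, X. Badiche, B. Belkasmi, S. Canu, E. Fromont, A. Habrard, and M. Sebban. Apprentissage de sphères maximales d'exclusion avec garanties théoriques. In *CAp*, 2017. Version of April 2018.

[MBB+18] G. Metzler, X. Badiche, B. Belkasmi, E. Fromont, A. Habrard, and M. Sebban. Learning maximum excluding ellipsoids from imbalanced data with theoretical guarantees. *Pattern Recognition Letters*, 112:310–316, 2018.

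[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[Stu03] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338:357–390, 2003.

[TD04] D. Tax and R. Duin. Support vector data description. *Machine Learning*, 54(1):45–66, 2004.

[Tro11] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16:262–270, 2011.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[XCM12] H. Xu, C. Caramanis, and S. Mannor. Sparse algorithms are not stable: a no-free-lunch theorem. *IEEE TPAMI*, 34(1):187–193, 2012.

## A Separation of the Scores

We keep the notation of Proposition 4.

**Lemma 7.** *If $D\ge D_0(\varepsilon)$ and $n\ge D^3$, then $\mathbb E\bar Y\ge c\sqrt{n\ln D}$ for every $P$ on the unit sphere.*

**Proof.** One replacement changes $Y$ by at most 5, so the Efron–Stein inequality gives $\mathbb E|Y-\mathbb EY|\le4\sqrt n$. Hence $\mathbb E\bar Y\ge\min(\mathbb EY,\alpha n/k)-4\sqrt n$. Moreover, $\alpha n/k\ge16n/D\ge\sqrt{n\ln D}$. For large $D_0$, it therefore suffices to prove

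$$\mathbb EY\ge c\sqrt{n\ln D}-C\sqrt n. \tag{11}$$

Call a row *light* if it is not among the $k$ most probable values of $r(x)$. If the light rows have total mass at most $\alpha$, then $\mathbb EU\le\alpha n$. So $\mathbb EY\ge\alpha n$ and (11) holds. Assume from now on that their mass exceeds $\alpha$.

*Removing the means.* Put $Z_j=\mathbb ET_j-T_j$, so that $\mathbb E|Z_j|\le\sqrt n$. Let $J$ consist of $q$ indices with the smallest means $\mathbb ET_j$, and let $t^*$ be the largest of these means. Then $T_{(1)}\le t^*-\max_{j\in J}Z_j$.

At least $q$ of the $2q$ smallest scores have indices outside $J$. Each such index has $Z_j\ge t^*-T_{(2q)}$, so $T_{(2q)}\ge t^*-\frac1q\sum_j|Z_j|$. Since $N/q\le C$,

$$\mathbb EY\ge\mathbb E\max_{j\in J}Z_j-C\sqrt n. \tag{12}$$

*Finding separated scores.* Let $\nu$ be the law of $r(x)$ conditioned on being light, and let $\hat\nu(j)=\sum_r\nu(r)\chi_j(r)$. We have $\nu(r)\le1/(\alpha k)$. By Parseval's identity,

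$$\sum_j\hat\nu(j)^2=N\sum_r\nu(r)^2\le\frac N{\alpha k}\le C .$$

The set $F=\{j:|\hat\nu(j)|>1/2\}$ thus has bounded size. A greedy choice gives $J'\subseteq J$ with $|J'|\ge cD$ and $j+l\notin F$ for all distinct $j,l\in J'$.

For such a pair, the events $\chi_j(r(x))=\chi_l(r(x))$ and $\chi_j(r(x))\ne\chi_l(r(x))$ both have $P$-probability at least $\alpha/4$. On the first, $s_j-s_l$ is an integer. On the second, it is at distance $2\alpha$ from the integers. Therefore

$$\operatorname{Var}(s_j-s_l)\ge(\alpha/4)^2(2\alpha)^2=\alpha^4/4 .$$

*Gaussian comparison.* Let $G$ be a centered Gaussian vector with the covariance of $Z=(Z_j)_{j\in J'}$. Sudakov's inequality [Ver18, Ch. 7] states that $m$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $a$ have expected maximum at least an absolute constant times $a\sqrt{\ln m}$. Thus $\mathbb E\max_jG_j\ge c\sqrt{n\ln D}$.

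We transfer this bound by Lindeberg's replacement method, as in [Cha05]. The function $\phi(z)=\beta^{-1}\ln\sum_{j\in J'}e^{\beta z_j}$ is within $\beta^{-1}\ln D$ of the maximum. Its third derivative in a direction $y$ is $\beta^2$ times a third central moment of the coordinates of $y$, so it is at most $8\beta^2\|y\|_\infty^3$ in absolute value.

Replace the $n$ independent summands of $Z$, one at a time, by Gaussian vectors with the same covariance. The Taylor terms of order at most two cancel in expectation. Both kinds of summand satisfy $\mathbb E\|y\|_\infty^3\le C(\ln D)^{3/2}$. Taking $\beta=n^{-1/3}$ and using $n\ge D^3$, we obtain

$$\Big|\mathbb E\max_{j\in J'}Z_j-\mathbb E\max_{j\in J'}G_j\Big|\le\frac{\ln D}\beta+Cn\beta^2(\ln D)^{3/2}\le C\sqrt n .$$

Together with (12), this proves (11). □
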